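# When Small Separating DFAs Help Compositional Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated assume-guarantee reasoning looks for a small automaton that separates two regular languages. The hope is that a system with a small assumption can be verified faster than by building the product of its components. We show that this hope fails in general, and we identify where it holds. Under the Strong Exponential Time Hypothesis (SETH), verifying $m$ components of $n$ states takes time $n^{m-o(1)}$, even when a proof with three-state assumptions exists and the algorithm is not asked to find it. For two components over a fixed alphabet, the better of building the product and trying every assumption is optimal. What does help is the shape of the assumption. For counter-free shapes we prove an unconditional dichotomy for learners with membership and containment queries. If the shape belongs to two-variable logic, conjectures of constant size suffice, and their number is independent of the components. Otherwise a learner needs a conjecture almost as large as a component, or superpolynomially many queries. Finally, we give linear-time verifiers for two-state assumptions and for bounded counters. The latter succeeds on systems that defeat every learner.

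## 1 Introduction

Compositional verification tries to avoid state explosion by checking one component at a time. Its basic tool is the assume-guarantee rule

$$\frac{\mathcal L(M_1)\cap\mathcal L(A)\subseteq\mathcal L(P)\qquad \mathcal L(M_2)\subseteq\mathcal L(A)}{\mathcal L(M_1)\cap\mathcal L(M_2)\subseteq\mathcal L(P)}$$

The premises say that the assumption $A$ separates $\mathcal L(M_2)$ from $\mathcal L(M_1)\setminus\mathcal L(P)$. If the components have $n$ states and $A$ and $P$ are small, the premises cost about $n$ steps to check. The conclusion, checked directly, costs about $n^2$.

Cobleigh *et al.* [8] used the algorithm $L^*$ [2] to find assumptions automatically. Gupta *et al.* [12] and Chen *et al.* [6] went on to learn *minimal* separating DFAs, so that a small assumption is found whenever one exists. No saving over the direct check follows from their guarantees. The query bound for the algorithm $L^{Sep}$ of [6] is polynomial in the product of the component sizes. The recent algorithm of Laumen *et al.* [15] has a bound in terms of the size $k$ of the separator, namely $2^{(|\Sigma|-1+o(1))k\log k}$ conjectures, which is the number of all $k$-state automata. Experiments have given mixed results [6,7]. We therefore ask the question behind this line of work:

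> *If a small assumption exists, can the system be verified faster than monolithically?*

Known hardness results do not settle it. Minimal separators are hard to compute [17] and to approximate [5,18], but a verifier need not compute one. Intersection emptiness needs product time under SETH [21], but that bound makes no promise about assumptions. Closest in spirit is the work of Feldman *et al.* [10], who prove hardness and query lower bounds for inferring short inductive invariants of propositional transition systems. We answer the question in three parts.

**Size alone does not help.** Under SETH, product time is necessary even when three-state assumptions exist (Theorem 1). This holds for every algorithm and every fixed number of components. For two components over a fixed alphabet we determine the exact exponent of the running time as a function of the assumption size (Theorem 2).

**For learners, shape decides.** Consider assumptions obtained from a fixed temporal pattern by substituting unknown sets of actions. For patterns of two-variable logic, our algorithm $L^{Scan}$ verifies the system with polynomially many constant-size conjectures (Theorem 3). For every other counter-free shape, no learner can make do with small conjectures and polynomially many queries (Theorem 4). Neither result uses a complexity hypothesis.

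**Linear algebra goes further.** Two-state assumptions allow linear-time verification (Theorem 5), so the number three in Theorem 1 is sharp. Locks, semaphores and other bounded counters allow it too (Theorem 6), although a single lock already defeats every learner.

Section 2 fixes the model and Section 3 outlines the ideas. Section 4 proves the time lower bounds, Section 5 the dichotomy for learners, and Section 6 the remaining upper bounds. Section 7 lists what is left open.

## 2 Preliminaries

A *system* is a tuple of languages $L_1,\dots,L_m\subseteq\Sigma^*$ with $m\ge2$. It is *safe* if $L_1\cap\dots\cap L_m=\emptyset$. The rule above is the case $L_1=\mathcal L(M_2)$, $L_2=\mathcal L(M_1)\setminus\mathcal L(P)$. A *proof* is a sequence of languages $A_1,\dots,A_{m-1}$, the *assumptions*, such that

$$L_1\subseteq A_1,\qquad A_{i-1}\cap L_i\subseteq A_i\quad(1<i<m),\qquad A_{m-1}\cap L_m=\emptyset .$$

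For $m=2$, a proof is a separator. We use the same symbol for an automaton and its language. Logarithms are binary.

**Proposition 1.** *Let $A_1,\dots,A_{m-1}$ be a proof, and let $w_i\in L_i$ for each $i$. Then some $A_j$ contains some but not all of $w_1,\dots,w_m$.*

*Proof.* Suppose not. As $w_1\in A_1$, all the strings lie in $A_1$. If they all lie in $A_{i-1}$ and $i<m$, then $w_i\in A_i$, so they all lie in $A_i$. Hence $w_m\in A_{m-1}\cap L_m$, a contradiction. □

**Definition 1.** *(Verifier) A verifier for a class of assumptions is an algorithm that answers FAIL on every unsafe system, and SAFE on every system having a proof with assumptions from the class. A randomized verifier may err with probability $1/3$.*

A verifier need not produce an assumption or a counterexample. Our lower bounds apply even if it is efficient only on systems that have a proof from the class, since it can be stopped with the answer FAIL when it exceeds its budget.

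In lower bounds, the components are DFAs with at most $n$ states. In upper bounds they may be nondeterministic. *Linear time* means $|\Sigma|^{O(1)}$ times the total number of their states and transitions. The constants may depend on $m$ and on the class of assumptions. Trying all assumptions, by contrast, takes time exponential in $|\Sigma|$.

A *learner* is a verifier that sees the system only through a teacher, who answers two kinds of queries:

- **membership queries**, which ask for which $i$ a string lies in $L_i$;
- **containment queries**, which ask whether $L_i\subseteq H$, or whether $H\subseteq L_i$, for a DFA $H$ called the *conjecture*. A negative answer comes with a counterexample.

DFAs can be complemented, so these include all the queries of $L^{Sep}$.

**Definition 2.** *(Shape) A shape is a finite monoid $\mathsf M$. An assumption of shape $\mathsf M$ is a language $h^{-1}(F)$, where $h:\Sigma^*\to\mathsf M$ is a morphism and $F\subseteq\mathsf M$.*

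Fix $\omega\ge1$ such that $x^\omega$ is idempotent for all $x\in\mathsf M$. The shape is *counter-free* (aperiodic) if it satisfies $x^{\omega+1}=x^\omega$. It belongs to the class **DA** if it satisfies

$$(xy)^\omega x\,(xy)^\omega=(xy)^\omega .$$

Take a formula of linear temporal logic, and substitute arbitrary sets of actions for its atomic propositions. The resulting assumptions all have one counter-free shape. That shape can be taken in **DA** if the formula is expressible in first-order logic with order and two variables [9,20]. An example is "every request is eventually acknowledged".

A *ranker* over an alphabet $\Gamma$ is a nonempty sequence of instructions "move right to the next $\gamma$" and "move left to the previous $\gamma$", with $\gamma\in\Gamma$. It starts just outside the string, on the left if its first move is to the right, and on the right otherwise. It *succeeds* if every move is possible. We use one external theorem.

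**Proposition 2** (Schwentick, Thérien and Vollmer [19]; see also [9]). *A language recognized by a monoid in* **DA** *is a finite Boolean combination of languages of the form $\{w : r \text{ succeeds on } w\}$, where $r$ is a ranker.*

SETH [13] states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. For randomized verifiers we use its randomized form.

## 3 Overview of Verification with Small Assumptions

The usual reductions to automata intersection turn a satisfying assignment into a common string. We turn it into an *assumption*. The components jointly run through all assignments, and a common string is a record showing that each one fails. A satisfying assignment makes this run get stuck, and three states are enough to observe that. Feldman *et al.* [10] use a similar inversion for invariants. Here the enumeration must be divided among the components, with only constant-size assumptions between them.

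The algorithm $L^{Scan}$ uses the fact that a shape in **DA** inspects boundedly many positions of a string. Each position is the nearest occurrence of a letter from an unknown set. The learner starts with sets that are too large, and every failure lets it remove a letter.

Outside **DA**, an assumption can check that one letter is matched by another, over and over. We hide this pair among many others. A small conjecture cannot watch all the pairs, and its counterexamples say almost nothing about which pair matters.

An algorithm that sees the components can watch all the pairs at once, by computing the polynomial relations among letter counts. This proves safety without identifying any assumption.

| Assumptions known to exist | Learners | General algorithms |
|---|---|---|
| Shape in **DA** | constant-size conjectures | linear time |
| Two states | not determined here | linear time |
| A lock ($m=2$) | conjectures of size $n^{1-o(1)}$ | linear time |
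| Three states | conjectures of size $n^{1-o(1)}$ | time $n^{m-o(1)}$ under SETH |

**Table 1.** Summary of the results. The middle column concerns learners that ask polynomially many queries.

## 4 Three-State Assumptions

Let $\varphi$ be a deterministic branching program of size $S$ in $N$ Boolean variables. Every CNF formula converts to such a program with linear overhead. Starting from branching programs, as in [1], makes the lower bound rest on a hypothesis weaker than SETH. Partition the variables into $X_1,\dots,X_m$.

**The Components**

The alphabet consists of the $2N$ literals and the delimiters $\#_0,\dots,\#_m$. Blocks are defined as follows.

- An *$m$-block* is the sequence of literals along a path of $\varphi$ from the source to the rejecting sink, followed by $\#_m$.
- For $0\le i<m$, an *$i$-block* is a nonempty sequence of $(i+1)$-blocks, followed by $\#_i$.

Thus $\varphi$ rejects an assignment exactly when some $m$-block has all its literals true under it.

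Number the assignments to each $X_i$. For $1\le i\le m$, let $L_i$ be the set of $0$-blocks with this property: every $(i-1)$-block in it consists of exactly $2^{|X_i|}$ $i$-blocks, and in the $j$-th of these, all literals over $X_i$ are true under the $j$-th assignment to $X_i$.

A DFA recognizes $0$-blocks by remembering a node of $\varphi$ or the delimiter just read. To recognize $L_i$, it also counts the occurrences of $\#_i$ since the last $\#_{i-1}$. It has $O(2^{|X_i|}(S+m))$ states and can be built in time $2^{|X_i|}(NSm)^{O(1)}$.

**The Assumptions**

Let $a$ be an assignment to all the variables. For $1\le i\le m$, the DFA $A_i$ has the states *clean* (initial), *dirty*, and *found* (accepting). Its transitions are these:

- A literal over $X_1\cup\dots\cup X_i$ that is false under $a$ takes *clean* to *dirty*.
- The delimiter $\#_i$ takes *clean* to *found* and *dirty* to *clean*.
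- All other transitions are loops.

So $A_i$ accepts a $0$-block exactly when, in one of its $i$-blocks, all literals over $X_1\cup\dots\cup X_i$ are true under $a$. Call such an $i$-block *good*.

### 4.1 Correctness and Complexity Analysis

**Lemma 1.** *If $\varphi$ is unsatisfiable, the system is unsafe. If $a$ satisfies $\varphi$, then $A_1,\dots,A_{m-1}$ is a proof.*

*Proof.* Suppose $\varphi$ is unsatisfiable. List all assignments lexicographically, with $X_1$ changing most slowly. Write down the rejecting path of each, and insert the delimiters. This string lies in every $L_i$.

Suppose $a$ satisfies $\varphi$. In a string of $L_i$, every good $(i-1)$-block contains a good $i$-block, namely the one that corresponds to the restriction of $a$ to $X_i$. Every $0$-block is vacuously good. Hence $L_1\subseteq A_1$, and $A_{i-1}\cap L_i\subseteq A_i$ for $1<i\le m$. A good $m$-block would be a rejecting path for $a$, so there is none. Therefore $A_{m-1}\cap L_m=\emptyset$. □

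**Theorem 1.** *Fix $m\ge2$ and $0<\varepsilon\le1$. Suppose a verifier for three-state assumptions runs in time $n^{m-\varepsilon}|\Sigma|^{O(1)}$ on $m$ DFAs with $n$ states. Then satisfiability of branching programs is decidable in time $2^{(1-\varepsilon/m)N}(NS)^{O(1)}$, and SETH is false. If $m$ is part of the input, the verifier's task is NP-hard.*

*Proof.* Split the variables evenly. Then $n=O(2^{N/m}S)$ and $|\Sigma|=O(N)$. By Lemma 1, the verifier must answer SAFE exactly when $\varphi$ is satisfiable. This gives the time bound. For the last claim take $m=N$, which makes the reduction polynomial. □

The bound also holds for prefix-closed components and a safety property. Replace each $L_i$ by its set of prefixes, and let the property be "$\#_0$ never occurs". Read $A_i$ as a three-state transition system that enables $\#_0$ only in *found*.

Theorem 1 uses $O(\log n)$ letters. Over a fixed alphabet, assumptions of constant size can simply be enumerated. The next theorem shows that enumeration is optimal until it becomes as expensive as the product.

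**Theorem 2.** *Fix an alphabet with $\sigma\ge2$ letters and a rational $\alpha>0$. Let*

$$k=\left\lfloor\frac{\alpha\log n}{(\sigma-1)\log\log n}\right\rfloor,\qquad\text{so that}\qquad k^{(\sigma-1)k}=n^{\alpha+o(1)} .$$

*On two DFAs with $n$ states, there is a verifier for $k$-state assumptions with running time $n^{1+\min(1,\alpha)+o(1)}$. Under SETH there is none with running time $O(n^{1+\min(1,\alpha)-\varepsilon})$, for any $\varepsilon>0$.*

The proof stores an assignment in the transition table of the assumption, at full density. It is given in Appendix A.1.

## 5 The $L^{Scan}$ Algorithm

A *scan* is a list of $k$ instructions. Each has a direction and an origin. The origin is an end of the string or the position where the preceding instruction stopped. Given *stop sets* $Z_1,\dots,Z_k\subseteq\Sigma$, instruction $t$ moves from its origin to the nearest letter of $Z_t$ strictly in its direction, and *records* that letter. It records $\bot$ if there is no such letter or if its origin is undefined.

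**Lemma 2.** *For every $\mathsf M\in$* **DA** *and every $m$ there is a scan with the following property. For any assumptions $A_1,\dots,A_{m-1}$ of shape $\mathsf M$, over any alphabet, there are stop sets for which the record of a string determines its membership in each $A_j$.*

*Proof.* Regard $\mathsf M$ as an alphabet. By Proposition 2, the product of a string over $\mathsf M$ is determined by which rankers from a fixed finite set succeed on it. List the instructions of these rankers once for each $j<m$. Let $A_j=h_j^{-1}(F_j)$. In copy $j$, give an instruction that looks for $\gamma$ the stop set $\{c\in\Sigma:h_j(c)=\gamma\}$. □

The learner knows this scan, but not the stop sets. It repeats three steps.

**Candidate Generation**

Put $\Sigma_\bot=\Sigma\cup\{\bot\}$. The learner keeps a set $Y_\rho\subseteq\Sigma$ for each sequence $\rho$ over $\Sigma_\bot$ of length less than $k$. Initially every $Y_\rho$ is $\Sigma$.

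The *signature* of a string is its record when each instruction uses the stop set $Y_\rho$, where $\rho$ is what has been recorded so far. For $\tau\in\Sigma_\bot^k$, let $S_\tau$ be the set of strings with signature $\tau$. These sets partition $\Sigma^*$.

Write $\tau_{<t}$ for the first $t-1$ entries of $\tau$. A string lies in $S_\tau$ exactly when the fixed stop sets $Y_{\tau_{<1}},\dots,Y_{\tau_{<k}}$ give it the record $\tau$. A two-way automaton can check this, using only the $2k$ bits "$c\in Y_{\tau_{<t}}$" and "$c=\tau_t$" of each letter $c$. So $S_\tau$ is the preimage, under a letter-to-letter map, of one of $2^k$ fixed regular languages, selected by the positions of $\bot$ in $\tau$. It therefore has a DFA with $O(1)$ states.

**Conflict Checking**

The signature $\tau$ is *in conflict* if $S_\tau$ meets every $L_i$. This is decided by the $m$ containment queries $L_i\subseteq\overline{S_\tau}$. If no signature is in conflict, the learner answers SAFE.

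**Refinement**

Otherwise, take a $\tau$ in conflict. If $\tau=\bot^k$, answer FAIL. If not, let $t$ be the last index with $\tau_t\ne\bot$, and delete $\tau_t$ from $Y_{\tau_{<t}}$.

### 5.1 Correctness and Complexity Analysis

**Theorem 3.** *Fix $\mathsf M\in$* **DA** *and $m$. Then $L^{Scan}$ is a deterministic learner for assumptions of shape $\mathsf M$. For arbitrary languages $L_i$, it takes time $|\Sigma|^{O(1)}$ and asks $|\Sigma|^{O(1)}$ containment queries, each with a conjecture of $O(1)$ states. For finite automata it gives a linear-time verifier.*

*Proof.* If $\tau$ is in conflict then $S_\tau\ne\emptyset$, so the letter to be deleted is present in its set. The sets initially hold fewer than $(|\Sigma|+1)^k$ letters in total. Hence there are at most $(|\Sigma|+1)^k$ iterations, each with at most $m(|\Sigma|+1)^k$ queries. Each query is answered by a product of one component with a constant-size DFA.

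If the system is unsafe, the signature of a common string is always in conflict. So the answer is FAIL.

Suppose a proof of shape $\mathsf M$ exists, and let $Z_1,\dots,Z_k$ be its stop sets from Lemma 2. Call a sequence $\rho$ *genuine* if $\rho_t\in Z_t\cup\{\bot\}$ for all $t\le|\rho|$. We show that the following invariant, which holds initially, is maintained:

$$Y_\rho\supseteq Z_{|\rho|+1}\quad\text{for every genuine }\rho\text{ with }|\rho|<k. \tag{1}$$

Assume (1), and let a string have a genuine signature $\tau$. We claim that each instruction behaves exactly as it does with the stop sets $Z_t$. By induction, instruction $t$ has the same origin in both runs. By (1) it searches for a superset of $Z_t$. If it finds nothing, there is no letter of $Z_t$ to find. If it stops, it stops at $\tau_t\in Z_t$, which is then the nearest letter of $Z_t$. This proves the claim.

By Lemma 2, the strings with a given genuine signature agree on membership in every $A_j$. By Proposition 1, no genuine signature is in conflict. Since $\bot^k$ is genuine, the learner does not answer FAIL.

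Finally, suppose the learner deletes $\tau_t$ from $Y_{\tau_{<t}}$, where $\tau_{<t}$ is genuine. The signature $\tau$ is not genuine, and its entries after $t$ are $\bot$. Hence $\tau_t\notin Z_t$, and (1) is preserved. So the learner ends with SAFE. □

For $m=2$, the union of the final sets $S_\tau$ that meet $L_1$ is an explicit separator. Eliminating candidates in this way is familiar from learning decision lists. Gavaldà and Thérien [11] relate **DA** to the learning of Boolean functions.

### 5.2 The Query Complexity of Other Shapes

Theorem 3 extends to no further counter-free shape, even for randomized learners with unlimited computing power. The proof uses Angluin's idea of counterexamples that eliminate few candidates [3]. In addition, it hides a violation, so that even deciding safety is hard.

**Lemma 3.** *A counter-free monoid $\mathsf M\notin$* **DA** *has elements $a,b$ such that $e=ab$ is idempotent and $e\notin\mathsf M\,(eae)\,\mathsf M$.*

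*Proof.* This standard fact is proved in Appendix A.2. □

**Theorem 4.** *Let $\mathsf M\notin$* **DA** *be counter-free. For all large $s$ there are $n=O(s\log^5s)$ and an alphabet of $O(\log^3s)$ letters with the following property. On systems of two DFAs with $n$ states, every learner for assumptions of shape $\mathsf M$ poses a conjecture with more than $s$ states or asks $n^{\Omega(\log n)}$ queries. This holds even if the teacher always returns the first counterexample in length-lexicographic order.*

*Proof.* Put $D=\lceil70\ln(s+1)\rceil$ and $r=\lceil\log^2s\rceil$. By Hoeffding's inequality, two random subsets $x,y$ of $\{1,\dots,D\}$ have $|x\setminus y|<D/8$ with probability at most $\exp(-D/32)<(s+1)^{-2}$. So there is a family $\mathcal X$ of $s+1$ subsets with $|x\setminus y|\ge D/8$ for all distinct $x,y\in\mathcal X$.

*The systems.* The letters are $0$, $1$, $\#$, and $\mathit{get}_{j,i}$ and $\mathit{put}_{j,i}$ for $1\le j\le r$ and $1\le i\le D$. For $x,y\in\mathcal X$, the *round* $(j,x,y)$, of *type* $j$, is the string

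$$\prod_{i\in x}\mathit{get}_{j,i}\ \prod_{i\in y}\mathit{put}_{j,i}\ \#,$$

with indices in increasing order. It is *balanced* if $x=y$. A *schedule* is a string $z\#$ with $z\in\{0,1\}^s$, followed by any number of rounds.

Let $L_1$ be the set of schedules whose rounds are all balanced. There are three kinds of second component.

- $K$ is the set of schedules with exactly $r$ unbalanced rounds, of types $1,\dots,r$ in that order.
- For $c\in\{1,\dots,D\}^r$, call a round $(j,x,y)$ *caught* if $c_j\in x\setminus y$. Then $K_c$ is the set of strings in $K$ that have a caught round.
- For $z\in\{0,1\}^s$, let $w_z$ be $z\#$ followed by all $r(s+1)$ balanced rounds, sorted by type. Then $K^z=K\cup\{w_z\}$.

A DFA can parse a round and test its balance with $O(rsD)$ states. It reads the first half with the prefix tree of $\mathcal X$. It remembers $x$ while the second half agrees with $x$, and switches to a second prefix tree at the first difference. Counting unbalanced rounds costs a factor $r+1$. Detecting a caught round costs a constant factor, and adding $w_z$ costs $|w_z|+1$ states. So all these languages have DFAs with $n=O(r^2sD)=O(s\log^5s)$ states.

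The system $(L_1,K^z)$ is unsafe, because $w_z\in L_1$.

The system $(L_1,K_c)$ has a proof of shape $\mathsf M$. Take $a,b,e$ from Lemma 3. Let $h$ send each $\mathit{get}_{j,c_j}$ to $a$, each $\mathit{put}_{j,c_j}$ to $b$, the letter $\#$ to $e$, and all other letters to the identity. Every string of $L_1$ has image $e$. The image of a string of $K_c$ has the factor $eae$, so it differs from $e$. Thus $h^{-1}(e)$ is a separator.

*The queries.* Fix a query whose conjecture, if it has one, has at most $s$ states. Choose $c$ and $z$ uniformly. We claim that the answer for $(L_1,K)$ differs from the answer for $(L_1,K_c)$ with probability at most $(7/8)^r$, and from the answer for $(L_1,K^z)$ with probability at most $2^{-s}$. Only queries about the second component $L_2$ matter.

1. *Membership.* The $r$ unbalanced rounds of a fixed string in $K$ are caught independently, each with probability at least $1/8$. So the string is missing from $K_c$ with probability at most $(7/8)^r$. A fixed string equals $w_z$ with probability at most $2^{-s}$.

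2. *Is $H\subseteq L_2$?* If $H$ is empty, the answer is always yes. Otherwise the first string of $H$ has length less than $s$, so it is not a schedule. It is the first counterexample in all three systems.

3. *Is $L_2\subseteq H$?* Since $K_c\subseteq K$, the answer for $K_c$ differs only if the first counterexample for $K$ is missing from $K_c$. Case 1 bounds this probability.

   The answer for $K^z$ never differs. Suppose $H$ rejects $w_z$. For each $j$, two of the $s+1$ rounds of type $j$ have $H$ in the same state between their two halves. Cut out the part of $w_z$ between these two points. This creates exactly one unbalanced round of type $j$. Doing so for every $j$ gives a shorter string in $K$ that $H$ rejects. So $w_z$ is not the first counterexample.

*The bound.* Let a learner ask at most $Q$ queries, with conjectures of at most $s$ states. Fix its random choices and consider its run on $(L_1,K)$. By the claim, its runs on $(L_1,K_c)$ and $(L_1,K^z)$ both coincide with that run, except with probability $Q((7/8)^r+2^{-s})$. It must answer SAFE with probability at least $2/3$ on the first system and at most $1/3$ on the second. Hence

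$$Q\,\big((7/8)^r+2^{-s}\big)\ge1/3,$$

and $Q=n^{\Omega(\log n)}$. □

The systems $(L_1,K_c)$ are also separated by a *lock*. It is acquired by the letters $\mathit{get}_{j,c_j}$, it is released by the letters $\mathit{put}_{j,c_j}$, and it must be free at every $\#$. With its error state, this is a three-state DFA. The lower bound therefore holds for locks and for three-state assumptions as well.

## 6 Compositional Verification without Learning

We now let the verifier read the components. It computes polynomial relations among letter counts, in the manner of Karr [14] and Müller-Olm and Seidl [16]. The new point is that such an analysis is *complete* whenever a suitable assumption exists.

Fix a prime $p$ and a degree $d$. A *moment vector* on $\mathbb F_p^D$ is a linear functional $\nu$ on the polynomials of degree at most $d$ in $D$ variables. Its *mass* is $\nu(1)$. A point $x$ gives the moment vector $[x]:f\mapsto f(x)$, of mass $1$. An affine map $T$ acts linearly on moment vectors by $(T\nu)(f)=\nu(f\circ T)$. This action preserves mass and sends $[x]$ to $[Tx]$.

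Given an affine map $T:\mathbb F_p^D\to\mathbb F_p^E$, we say that $\nu$ *lies over* a set $R\subseteq\mathbb F_p^E$ if $T\nu\in\operatorname{span}\{[y]:y\in R\}$. The vectors lying over $R$ form a subspace. A vector lying over $\emptyset$ has mass $0$.

**Lemma 4.** *Let $Q\subseteq\mathbb F_p^E$. Assume that $|Q|\le d+1$, or that $p=2$ and $E\le d$. If $\nu$ lies over $R\subseteq Q$ and over $R'\subseteq Q$, then it lies over $R\cap R'$.*

*Proof.* For each $y\in Q$, some product of at most $d$ affine functions is nonzero at $y$ and zero on the rest of $Q$. So the vectors $[y]$, for $y\in Q$, are linearly independent, and the two expansions of $T\nu$ coincide. □

We will need the least family of subspaces $W_q$, indexed by the states of an automaton, that meets two kinds of constraints. First, $[0]\in W_q$ for every initial state $q$. Second, each transition from $q$ to $q'$ on a letter $c$ requires

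$$W_{q'}\supseteq U_c(W_q\cap V_c). \tag{2}$$

Here $U_c$ is a given affine map and $V_c$ is a given subspace. A worklist algorithm reprocesses a transition only when the dimension of its source grows. For fixed $p$ and $d$, and $D=O(|\Sigma|)$, it runs in linear time.

Let $x(w)$ be the result of applying the maps $U_c$ along $w$, starting from $0$. If every $V_c$ is the whole space, then $W_q$ is the span of the vectors $[x(w)]$ over the strings $w$ that reach $q$.

**Two-state assumptions.** In a two-state DFA, each letter keeps, flips or overwrites the state. This structure also underlies the learning of width-two branching programs [4].

**Theorem 5.** *For every fixed $m$ there is a linear-time verifier for two-state assumptions.*

*Proof.* Let $p=2$ and $d=k=m-1$. Run $L^{Scan}$ on the scan of $k$ instructions that each move left from the right end, with a different test for conflicts.

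For a signature $\tau$, let $x(w)\in\mathbb F_2^{k|\Sigma|}$ have $k$ parts. Part $t$ holds the parities of the letter counts after the last letter of $Y_{\tau_{<t}}$ in $w$, or in all of $w$ if there is no such letter. Reading a letter updates $x(w)$ affinely. So the spaces

$$G_i=\operatorname{span}\{[x(w)]:w\in S_\tau\cap L_i\}$$

can be computed in linear time, on the product of each component with the DFA for $S_\tau$. Declare $\tau$ in conflict if $G_1\cap\dots\cap G_m$ contains a vector of nonzero mass.

As before, a common string causes a conflict, and a conflict implies $S_\tau\ne\emptyset$. The proof of Theorem 3 therefore applies once we show that, under (1), no genuine $\tau$ is in conflict.

Let $A_1,\dots,A_k$ be a proof with state set $\mathbb F_2$, and let $Z_t$ be the set of letters that overwrite the state of $A_t$. Let $\tau$ be genuine and $w\in S_\tau$. Then $\tau_t$ is the last letter of $Z_t$ in $w$, or $\bot$ if there is none. The final state of $A_t$ is a constant determined by $\tau_t$, plus the number of flipping letters counted in part $t$. So the tuple of final states is $Tx(w)$, for an affine map $T$ into $\mathbb F_2^k$ that depends only on $\tau$ and the proof.

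Every vector of $G_i$ lies over $R_i=\{Tx(w):w\in S_\tau\cap L_i\}$. By Proposition 1, $R_1\cap\dots\cap R_m=\emptyset$. By Lemma 4, a vector common to all the $G_i$ lies over $\emptyset$, so it has mass $0$. □

**Counter assumptions.** A *$(p,k)$-counter assumption* is a partial DFA whose states are at most $k$ points of some space $\mathbb F_p^E$. Each letter $c$ has an effect $\eta(c)\in\mathbb F_p^E$, and every transition on $c$ adds $\eta(c)$ to the state. Any transition may be missing, in which case the string is rejected.

A lock is a $(2,2)$-counter assumption. More generally, take a Petri net with one transition per letter, at most $k$ reachable markings, and always fewer than $p$ tokens in each place. Its reachability graph is a $(p,k)$-counter assumption.

**Theorem 6.** *For fixed $p$ and $k$, and two components, there is a linear-time verifier for $(p,k)$-counter assumptions.*

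*Proof.* Let $d=k-1$. Let $x(w)\in\mathbb F_p^{|\Sigma|}$ count the letters of $w$, so that $U_c$ increments coordinate $c$. Define

$$V_c=\operatorname{span}\{[x(u)]:uc\text{ is a prefix of a string in }L_1\},\qquad V_{\rm end}=\operatorname{span}\{[x(u)]:u\in L_1\}.$$

To compute these, delete the useless states of the first component and compute the span at each remaining state. Then add up the spans at the states with an outgoing $c$, or at the accepting states.

Next, compute the least solution of (2) on the second component, with these $V_c$. Answer FAIL if $W_q\cap V_{\rm end}$ contains a vector of nonzero mass for some accepting $q$. Otherwise answer SAFE.

Suppose $w\in L_1\cap L_2$, and follow an accepting run of the second component on $w$. By induction, $[x(u)]\in W_q$ for each prefix $u$ and the state $q$ reached after it. Since $[x(w)]\in V_{\rm end}$, the answer is FAIL.

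Now suppose a counter assumption $A$, with initial state $y_0$, separates the languages. Put $Tx=y_0+\sum_cx_c\eta(c)$. Whenever the run of $A$ on $u$ is defined, it ends in $Tx(u)$. Since $L_1\subseteq A$, the vectors of $V_c$ lie over the set $E_c$ of states that enable $c$. Likewise, those of $V_{\rm end}$ lie over the set $F$ of accepting states.

Let $R_q$ be the set of states that $A$ reaches on strings leading the second component to $q$. We claim that every vector of $W_q$ lies over $R_q$. It suffices to check that the subspaces of vectors lying over the $R_q$ meet the constraints. For initial $q$ we have $T[0]=[y_0]$ and $y_0\in R_q$. For (2), let $\nu\in V_c$ lie over $R_q$. By Lemma 4,

$$T\nu=\sum_{y\in R_q\cap E_c}\lambda_y[y],\qquad\text{and hence}\qquad TU_c\nu=\sum_{y\in R_q\cap E_c}\lambda_y[y+\eta(c)] .$$

Each point $y+\eta(c)$ in this sum belongs to $R_{q'}$. This proves the claim.

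For accepting $q$ we have $R_q\cap F=\emptyset$, because $A\cap L_2=\emptyset$. By Lemma 4, every vector of $W_q\cap V_{\rm end}$ has mass $0$. So the answer is SAFE. □

In particular, this algorithm decides in linear time all the systems $(L_1,K_c)$ and $(L_1,K^z)$ of Theorem 4.

These results locate the difficulty for two components and an assumption with one bit of memory. Such an assumption may flip its bit, overwrite it, or test it and block. Without tests, Theorem 5 applies. Without overwriting, Theorem 6 applies. With both, product time is necessary under SETH: exchange the two components of Section 4 and complement $A_1$, so that *found* becomes the error state.

## 7 Conclusion

Under SETH, the existence of a small assumption does not make verification easier in the worst case, even if the assumption has three states. A guaranteed saving comes from its shape. Among counter-free shapes, learners obtain that saving exactly for **DA**. Algorithms that read the components also obtain it for two-state assumptions and for bounded counters.

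Our classification for general algorithms is sharp in the number of states, but it does not cover every individual shape. For learners, shapes containing nontrivial groups remain unclassified. The exponent of $|\Sigma|$ in our upper bounds grows with the shape, and we have not evaluated the algorithms experimentally.

## A Appendix

### A.1 Proof of Theorem 2

**Upper bound.** The product construction takes time $O(n^2)$. Alternatively, enumerate the DFAs with at most $k$ states, all reachable and numbered in breadth-first order. Such a DFA is described by its accepting states, the transitions that discover new states, and the targets of at most $(\sigma-1)k+1$ other transitions. There are $2^{O(k)}k^{(\sigma-1)k+1}=n^{\alpha+o(1)}$ descriptions. Each is checked against both components in time $O(nk)$.

**Lower bound.** Choose a positive rational $\beta$ with $\min(1,\alpha)-\varepsilon/2<\beta<\min(1,\alpha)$. Apply Section 4 to a $q$-CNF formula, with $m=2$ and $|X_1|=\lfloor\beta N/(1+\beta)\rfloor$. Put $n=2^{|X_2|}N^C$, for a sufficiently large constant $C$ depending on $q$. We encode the system over $\{0,\dots,\sigma-1\}$.

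Let $g=\lfloor\log(k/\log k)\rfloor$ and $J=k-2^{g+1}-8$. An *address* is a triple $(j,c,i)$ with $1\le j\le J$, $1\le c<\sigma$ and $1\le i\le g$. The number of addresses is

$$(\sigma-1)Jg=(\alpha+o(1))\log n .$$

For large $N$ this exceeds $|X_1|+2$, since $|X_1|\le\beta\log n$. Give distinct addresses to the variables of $X_1$ and to two dummy variables, both with value $1$. Encode the letters as follows.

- The literal "the variable at $(j,c,i)$ has value $v$" becomes $0^j\,c\,0^{i-1}\,1\,v$.
- The delimiter $\#_1$ becomes $1$.
- The remaining letters become distinct strings of equal length over the two true dummy literals, which are then encoded as above.

This is a prefix code of total length $N^{O(1)}$. It preserves safety and unsafety, and the encoded components have at most $n$ states.

Suppose $a$ satisfies the formula. We simulate $A_1$ on encoded strings. Keep its three states, and add:

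- table states $t_1,\dots,t_J$;
- one state for each nonempty bit string of length at most $g$;
- two comparison states $b_0$ and $b_1$;
- three states for skipping a literal.

From *clean*, the letter $1$ leads to *found*, which is absorbing, and $0$ leads to $t_1$. From $t_j$, the letter $0$ leads to $t_{j+1}$ if $j<J$. A letter $c\ne0$ leads from $t_j$ to the string of the values under $a$ at the addresses $(j,c,1),\dots,(j,c,g)$, with unused addresses set to $0$.

From a bit string, $0$ drops the first bit if more than one is left, and $1$ leads to $b_v$, where $v$ is the first bit. From $b_v$, the letter $v$ leads to *clean* and every other letter leads to *dirty*.

From *dirty*, the letter $1$ leads to *clean*. The letter $0$ enters the skipping states, which read a string of the form $0^*c\,0^*1\,v$ and return to *dirty*. All other transitions are arbitrary.

This DFA has at most $J+2^{g+1}+8=k$ states, and by Lemma 1 it separates the encoded languages. If the formula is unsatisfiable, the encoded system is unsafe. A verifier with running time $O(n^{1+\min(1,\alpha)-\varepsilon})$ would thus decide satisfiability in time

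$$\big(n+n^{1+\beta-\varepsilon/2}\big)N^{O(1)}\le2^{(1-\delta)N}N^{O(1)},\qquad \delta=\frac{\min(\beta,\varepsilon/2)}{1+\beta}.$$

Since $\delta>0$ does not depend on $q$, this contradicts SETH. □

### A.2 Proof of Lemma 3

Since $\mathsf M\notin$ **DA**, there are $x,y$ such that $e=(xy)^\omega$ satisfies $exe\ne e$. Put $a=x$ and $b=y(xy)^{\omega-1}$, so that $ab=e$. Put $t=eae$, so that $et=te=t\ne e$.

Suppose $e=utv$ for some $u,v\in\mathsf M$. Then $e=(ut)\,e\,v$, and iterating gives $e=(ut)^\omega e\,v^\omega$. Since $\mathsf M$ is counter-free, multiplying on the left by $ut$ gives $ute=e$, that is, $ut=e$.

Hence $e=u\,e\,t$, and iterating gives $e=u^\omega e\,t^\omega$. Multiplying on the right by $t$ gives $et=e$. So $t=e$, a contradiction. □
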